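# Minimizing Convex Finite Sums from Function Values: Near-Optimal Query Complexity for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of $n$ convex Lipschitz functions on $\mathbb R^d$ under noiseless bandit feedback. Term $i$ depends on a known set $S_i$ of variables. A query returns the value of one term at one point, both chosen by the learner. We show that the high-accuracy query complexity is governed by
$$W=\sum_{i=1}^n|S_i|+\sum_{v=1}^d\ \max_{i:\,v\in S_i}|S_i| .$$
For every pattern $(S_i)$, our algorithm reaches accuracy $\epsilon$ with $O(W\log(W/\epsilon))$ queries. For every pattern, any randomized algorithm needs more than $W/8$ queries on the cube or the ball, once $\epsilon$ is below a fixed inverse polynomial in $W$. Earlier methods need $\widetilde O(\sum_i|S_i|^2)$ queries. For dense terms, the complexity falls from $\widetilde O(nd^2)$ to $\widetilde O(nd+d^2)$. The method also minimizes sums of bounded submodular functions with $\widetilde O(W)$ evaluations.

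## 1 Introduction

Under bandit feedback, a learner sees values of a convex loss and never its derivatives. A gradient of a function of $k$ variables costs about $k$ values, and a cutting-plane method in dimension $d$ uses about $d$ gradients. For a sum of $n$ dense terms, this gives $\widetilde O(nd^2)$ queries, because every gradient of every term is measured anew at each iteration.

Mohri and Yang [2016] proposed reducing the cost of bandit optimization by making optimistic predictions from gradient estimates already collected. They aimed in particular at losses that are only Lipschitz, and suggested that the idea should also help finite-sum methods. This raises a basic question: when the same losses can be queried again, how much of the cost of measuring gradients can be avoided?

We answer this question at high accuracy, up to one logarithmic factor, for every pattern of dependence between terms and variables. The complexity $W$ has two parts. Each term pays for one gradient of its own, and each variable pays for one gradient of the largest term containing it. In particular, if $n\ge d$ and all terms have the same size, then the whole minimization costs as much as a logarithmic number of finite-difference gradients of the sum.

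| Terms | Previous bound | This paper | Lower bound proved here |
|---|---|---|---|
| Convex, dense | $nd^2$ | $nd+d^2$ | $nd+d^2$ |
| Convex, $k$ variables each | $nk^2$ | $nk+dk$ | $nk+dk$ |
| Convex, sizes $k_i$ | $\sum_i k_i^2$ | $W$ | $W$ |
| Submodular, $k$ elements each | $nk^2$ | $nk+dk$ | $nk$ |

The table counts value queries at inverse-polynomial accuracy and omits logarithms. For dense terms on the ball, we also obtain the rate at all accuracies below a constant.

These are query bounds for fixed losses, and they make no claim about adversarial regret. They require values of inverse-polynomial precision and a learner that chooses which term to query. We show that the second requirement is necessary.

Sections 2 and 3 give the setting and earlier work. Section 4 presents the algorithm, and Section 5 gives the guarantees and their analysis.

## 2 Preliminaries

### 2.1 Finite-sum scenario

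Let $S_1,\dots,S_n$ be known nonempty sets whose union is $[d]$. Write
$$k_i=|S_i|,\qquad m=\sum_i k_i,\qquad \kappa_v=\max_{i:\,v\in S_i}k_i,\qquad W=m+\sum_v\kappa_v .$$
Then $n,d\le m$ and $W\le 2\sum_i k_i^2\le 2m^2$.

Each $f_i:\mathbb R^{S_i}\to\mathbb R$ is convex and 1-Lipschitz in the Euclidean norm. For $x\in\mathbb R^d$, we write $f_i(x)$ for $f_i(x_{S_i})$. Vectors indexed by a subset of coordinates are padded with zeros when needed.

Let $F=\sum_i f_i$, and let $\mathcal K\subseteq[-1,1]^d$ be a known nonempty compact convex set. Let $x^*$ minimize $F$ on $\mathcal K$. A query $(i,y)$ returns $f_i(y)$, and $y$ need not be feasible. An output $\widehat x\in\mathcal K$ is $\epsilon$-optimal if $F(\widehat x)\le F(x^*)+\epsilon$.

All cubes are axis-parallel, and $\|u\|_A^2=u^\top Au$. The letters $c,C$ denote positive absolute constants. Running times count operations on real numbers.

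### 2.2 Two standard tools

#### 2.2.1 Gradient estimates

Finite differences at a random nearby point give an approximate subgradient, as observed by Lee et al. [2018]. We prove the following version in Appendix 7.1.

**Lemma 1** (Finite differences). *Let $f:\mathbb R^k\to\mathbb R$ be convex and 1-Lipschitz, let $x\in[-2,2]^k$, and let $\xi,\delta\in(0,1)$. From $k+1$ values, each with error at most $\xi^3\delta^2/(2048k^3)$, one can compute a vector $g$ such that, with probability at least $1-\delta$,*
$$f(u)\ge f(x)+g^\top(u-x)-\xi\qquad\text{for all }u\in[-2,2]^k. \tag{1}$$

#### 2.2.2 Log-concave distributions

**Lemma 2** ([Lovász and Vempala, 2007], Section 5). *Let $Y$ be a real log-concave random variable with mean zero and variance $\sigma^2>0$. Then $\Pr(Y>u\sigma)\ge 1/e-u$ for $u\ge0$, and the density of $Y$ is at most $1/\sigma$. The tails of $Y/\sigma$ are exponential, so $\log\mathbb E e^Y\le C\sigma^2$ whenever $\sigma\le c$.*

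For running times only, we use the sampling and rounding algorithms of Lovász and Vempala [2006]. They sample a log-linear density on a polytope in time polynomial in the dimension, the number of facets, and the logarithms of the aspect ratio, the slope and the inverse total-variation error.

## 3 Previous work

**Re-use in bandit optimization.** We take our question from Mohri and Yang [2016], but do not use their regret bounds. The proof of their Lemma 6 replaces a gradient estimate by its conditional mean in a product with a later iterate, although that iterate depends on the estimate. Hu et al. [2016] invalidated the related bound of Dekel et al. [2015]. With noisy feedback, Rajaraman and Han [2026] showed that regret $\sqrt d\,T^{3/4}$ is optimal for $d^2\lesssim T\lesssim d^{10/3}$.

**Value queries.** One convex function can be minimized with $\widetilde O(d^2)$ values [Protasov, 1996; Lee et al., 2018]. On the unit ball, an average of 1-Lipschitz terms can also be minimized with $O(d/\epsilon^2)$ values [Shamir, 2017].

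Kerger [2026] proved a nearly quadratic lower bound for deterministic algorithms. Zhang et al. [2026] proved that, for sufficiently large $d$ and small $\epsilon$, randomized algorithms succeeding with probability $1/2$ on the unit ball need
$$\Omega\left(\frac{d\min\{d,\epsilon^{-2}\}}{\log\min\{d,\epsilon^{-2}\}}\right) \tag{2}$$
values of a single Lipschitz convex function. Their hard functions are positively homogeneous, so queries outside the ball do not help. Our lower bound borrows two ideas from these works: maxima of hidden linear forms, and uncertainty sets that remain products of convex sets.

**Sums with small supports.** The closest work is that of Dong et al. [2022]. They maintain inner and outer approximations of each epigraph and query a term on which the two disagree. This uses $O(m\log(m/\epsilon))$ subgradients. For submodular terms of size $k$, it uses $O(nk^2\log(nk/\epsilon))$ evaluations. Ghadiri et al. [2024] developed a version weighted by oracle cost, with total cost $\widetilde O(\sum_i k_i^2)$ when a subgradient of term $i$ costs $k_i$. They applied it to communication complexity.

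We keep the ideas of querying a disagreement and weighting a potential by cost. Our gain comes from two changes. A single value decides whether a gradient is needed, and gradients are charged to variables shared among terms. Using one epigraph variable per term is classical [Birge and Louveaux, 1988]. Our potential is built from the log-partition functions underlying the entropic barrier [Bubeck and Eldan, 2015], with sampled centroids as in Bertsimas and Vempala [2004].

## 4 Algorithm

### 4.1 Predictions that contradict each other

The learner proposes a point $x$ and makes two predictions about each term:

- a number $t_i$, claimed to satisfy $f_i(x)<t_i$;
- an affine function $\ell_i(u)=\lambda_i^\top u+s_i$, with $\lambda_i\in\mathbb R^{S_i}$, claimed to lie below $f_i$.

We require the predictions to be so optimistic that they cannot all hold. Set $r=\epsilon/(12m)$ and $\mathcal K'=\mathcal K+[0,r]^d$, and define the closed convex set
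$$\mathcal Z=\Big\{(x,t,\lambda,s):\ x\in\mathcal K',\quad \sum_i t_i\le\min_{u\in\mathcal K'}\sum_i\ell_i(u)\Big\}.$$
At every point of $\mathcal Z$, some index satisfies $t_i\le\ell_i(x)$. It can be found without any query, and the single value $f_i(x)$ then refutes one of its two predictions.

If $f_i(x)<t_i$, then $\ell_i$ does not lie below $f_i$. The value itself gives a linear cut in $(\lambda_i,s_i)$. There are about $m$ such unknowns in total, and each cut costs one query.

If $f_i(x)\ge t_i$, we estimate a gradient and obtain a cut in $(x,t_i)$. This costs about $k_i$ queries, but there are only $d+n$ unknowns of this kind.

### 4.2 Cuts with prices

To account for unequal costs, consider the following game in $\mathbb R^N$. We are given nonempty *blocks* $J_b\subseteq[N]$, one of which is $[N]$, with prices $c_b\ge1$. In each round, the player proposes a point $z$. The opponent names a block $b$ and a *cut*
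$$\{z':a^\top(z'-z)\le0\},\qquad a\ne0\text{ supported on }J_b .$$
The player then pays $c_b$. A cube *survives* if it lies in $[-R,R]^N$ and in every cut.

**Lemma 3** (Priced cutting planes). *Let $\Gamma=\sum_b c_b|J_b|$ and $0<r\le R$. There is a strategy that stops after paying $O(\Gamma\log(2R/r))$ and leaves no surviving cube of side $r$. A randomized version obeys the same payment bound, succeeds with probability at least $1-\delta$, and runs in time polynomial in $\Gamma$, $\log(2R/r)$ and $\log(1/\delta)$.*

The proof is in Appendix 7.2.

### 4.3 Description and pseudocode

We play this game on $z=(x,t,\lambda,s)$ with $R=10m$. The *full block* contains all coordinates and has price 1. For each nonempty class
$$I_j=\{i:2^{j-1}<k_i\le2^j\},\qquad j\ge0,$$
there is a *class block* of price $2^j$. It contains the coordinates $t_i$ for $i\in I_j$ and the coordinates $x_v$ for $v\in\bigcup_{i\in I_j}S_i$.

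Observed values are denoted by $\widetilde f_i$. Primes denote the variables of a cut.

> **PredictAndRefute**
>
> 1. Query every $f_i$ at $0$, and shift $f_i$ so that the observed value is $0$.
> 2. Until the strategy of Lemma 3 stops, take its proposal $z=(x,t,\lambda,s)$:
>    - (a) If $z\notin\mathcal Z$, return a cut containing $\mathcal Z$, using the full block, and start the next round.
>    - (b) Choose $i$ with $t_i\le\ell_i(x)$, and query $\widetilde f_i(x)$.
>    - (c) If $\widetilde f_i(x)<t_i$, return the cut $\ell_i'(x)\le\ell_i(x)$, using the full block.
>    - (d) Otherwise compute $g$ for $f_i$ at $x$ by Lemma 1, with $\xi=r$. Return the cut $t_i'-t_i\ge g^\top(x'-x)$, using the class block of $i$.
> 3. Call an affine function $\ell$ *admissible for $i$* if its slope lies in $[-1,1]^{S_i}$ and $\ell(y)\le\widetilde f_i(y)+r$ for every query to $f_i$ in steps 1 and 2(b). Let $\overline f_i$ be the pointwise maximum of these functions.
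> 4. Return a point minimizing $\sum_i\overline f_i$ over $\mathcal K$ to within $mr$.

Figure 1: Pseudocode of PredictAndRefute. Steps 3 and 4 make no queries.

## 5 Query guarantees

### 5.1 Main results

**Theorem 1** (Upper bound). *In the setting of Section 2.1, let $\epsilon,\delta\in(0,1)$. PredictAndRefute makes*
$$O\big(W\log(2m/\epsilon)\big)$$
*queries and returns an $\epsilon$-optimal point with probability at least $1-\delta$. This remains true if every answer has an arbitrary error of size at most $(\epsilon\delta/2m)^C$. If $\mathcal K$ is a box or a Euclidean ball, the running time is polynomial in $m$ and $\log(1/(\epsilon\delta))$.*

The next theorem applies to each pattern separately.

**Theorem 2** (Lower bound). *Fix any pattern $(S_i)$. Suppose that $\mathcal K$ contains the unit Euclidean ball and that $\epsilon\le10^{-6}m^{-11}$. Any randomized algorithm that returns an $\epsilon$-optimal point with probability at least $2/3$ on every instance needs more than $W/8$ queries, even with exact values.*

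For dense terms, $W=d(n+d)$. In this case we can also describe lower accuracies.

**Corollary 1** (Dense terms). *Let $S_i=[d]$ for all $i$, and let $\mathcal K$ be the unit ball. For $n\ge1$, $d\ge C$ and $\epsilon\le c$, the number of values needed to minimize the average $F/n$ to accuracy $\epsilon$ with probability $2/3$ is*
$$\widetilde\Theta\big(d\,\min\{\epsilon^{-2},\,n+d\}\big),$$
*where the hidden factors are logarithmic in $nd/\epsilon$.*

The method extends to set functions. This needs an additional idea, since one value of the convex extension of a set function already costs $k_i$ evaluations.

**Theorem 3** (Submodular terms). *Let $h_i:2^{S_i}\to[-1,1]$ be submodular with $h_i(\emptyset)=0$, and let $H(A)=\sum_i h_i(A\cap S_i)$. For $\epsilon\in(0,1)$, a set $A$ with $H(A)\le\min H+\epsilon$ can be found with probability $2/3$ using $O(W\log^3(2m/\epsilon))$ evaluations of individual terms. For every pattern, $\Omega(m)$ evaluations are necessary when $\epsilon<1/(1000m)$.*

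These two bounds agree up to logarithms whenever $W=O(m)$. This includes all sums of $n\ge d$ terms of equal size.

**Choosing the term is necessary.** Suppose that term $i$ has a query budget $T_i$ fixed in advance. Take $\mathcal K=[-1,1]^d$ and $\epsilon$ as in Theorem 2. Setting all other terms to zero and applying that theorem to term $i$ gives $T_i>k_i^2/8$. Thus no fixed schedule improves on $\sum_i k_i^2$ by more than a constant.

**Communication.** Suppose that $n$ parties hold one term each and share a blackboard and random bits. After shifting their terms so that $f_i(0)=0$, they can simulate Theorem 1 with $\delta=1/3$, writing $O(\log(2m/\epsilon))$ bits per answer. Hence $O(W\log^2(2m/\epsilon))$ bits suffice, improving on the $\widetilde O(\sum_i k_i^2)$ bound of Ghadiri et al. [2024].

### 5.2 Upper bound analysis

We first count the queries and then show that the stopping condition certifies the output.

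**Lemma 4** (Cost). *PredictAndRefute makes $O(W\log(2m/\epsilon))$ queries.*

*Proof.* A round ending in step 2(a) or 2(c) makes at most one query. A round ending in step 2(d), with $i\in I_j$, makes $k_i+2\le3\cdot2^j$ queries. The total is therefore at most $n$ plus three times the payment.

The full block has $d+2n+m\le4m$ coordinates. In the class blocks, $t_i$ contributes less than $2k_i$ to $\Gamma$. The coordinate $x_v$ appears only in classes with $2^j<2\kappa_v$, so it contributes less than $4\kappa_v$. Thus $\Gamma\le6W$, and Lemma 3 applies. ∎

**Lemma 5** (Accuracy). *Suppose that all answers have error at most $r$, all gradient estimates satisfy (1), and no cube of side $r$ survives. Then the output is $\epsilon$-optimal.*

*Proof.* Every supporting affine function of $f_i$ is admissible, so $\overline f_i\ge f_i$. Let $U=\min_{\mathcal K'}\sum_i\overline f_i$.

An admissible function can be raised until one of its constraints is tight. Its intercept then has magnitude at most $4k_i+3r\le5m$. We may therefore restrict to admissible functions with intercept in $[-5m,5m]$, which form a compact convex set. By the minimax theorem, there are admissible functions $\ell_i^*(u)=\lambda_i^{*\top}u+s_i^*$ in this set with
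$$\min_{\mathcal K'}\sum_i\ell_i^*=U .$$

Consider the following cube of side $r$, which lies in $[-R,R]^N$:
$$\begin{aligned}
x'&\in x^*+[0,r]^d, & t_i'&\in f_i(x^*)+(k_i+2)r+[0,r],\\
\lambda_i'&\in\lambda_i^*+[0,r]^{S_i}, & s_i'&\in s_i^*-(2k_i+1)r-[0,r].
\end{aligned}$$
Each of its points satisfies $x'\in\mathcal K'$ and $t_i'\ge f_i(x')+2r$. On $[-2,2]^d$, it also satisfies
$$\ell_i^*-(4k_i+2)r\le\ell_i'\le\ell_i^*-r .$$

The cube satisfies every cut from step 2(c), because
$$\ell_i'(x)\le\ell_i^*(x)-r\le\widetilde f_i(x)<t_i\le\ell_i(x).$$
It satisfies every cut from step 2(d), because (1) gives
$$t_i'\ge f_i(x)+r+g^\top(x'-x)\ge t_i+g^\top(x'-x).$$

Since the cube does not survive, it violates a cut from step 2(a), so it is not contained in $\mathcal Z$. But throughout the cube,
$$\sum_i t_i'\le F(x^*)+4mr,\qquad \min_{\mathcal K'}\sum_i\ell_i'\ge U-6mr .$$
It follows that $U<F(x^*)+10mr$.

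The slopes of $\overline f_i$ lie in $[-1,1]^{S_i}$, so $\min_{\mathcal K}\sum_i\overline f_i\le U+mr$. The output therefore satisfies $F(\widehat x)\le U+2mr<F(x^*)+\epsilon$. ∎

*Proof of Theorem 1.* Let $Q$ be the bound in Lemma 4, so that $Q$ is at most polynomial in $2m/\epsilon$. Use Lemma 1 with failure probability $\delta/(2Q)$ and Lemma 3 with failure probability $\delta/2$. For a large enough constant $C$, the stated precision suffices for Lemmas 1 and 5. A union bound proves correctness.

For a box or ball, separation and linear optimization over $\mathcal K'$ are explicit, and hence so is separation over $\mathcal Z$. Step 4 is an explicit convex program of polynomial size. The running time then follows from Lemma 3. ∎

### 5.3 Lower bound analysis

We hide $\Omega(W)$ real parameters in the terms, so that an accurate minimizer reveals a weighted sum of the hidden vectors.

Assign each variable $v$ an *owner* $o(v)$ with $v\in S_{o(v)}$ and $k_{o(v)}=\kappa_v$. For $P\subseteq[d]$, define
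$$P_i=\{v\in P:o(v)=i\},\qquad E_i=S_i\setminus P,\qquad D=\sum_i(|P_i|+1)|E_i| .$$
For a uniformly random subset $P$,
$$\mathbb E D=\frac m2+\frac14\sum_v(\kappa_v-1)\ge\frac W4 .$$
Fix $P$ with $D\ge W/4$.

For each $i$ and each $j\in P_i\cup\{0\}$, draw $a_{ij}$ independently and uniformly from $[0,1]^{E_i}$. Set $x_0=0$, $\eta=1/(2m)$ and $\alpha_i=1/(|P_i|+1)$. Let $\chi(u)=u^2/2$ for $|u|\le1$, and $\chi(u)=|u|-1/2$ otherwise. Define
$$f_i(x)=\frac1{4m}\Big[\max_{j\in P_i\cup\{0\}}\big(x_j+\eta\,a_{ij}^\top x\big)-\alpha_i\sum_{j\in P_i}x_j+\sum_{v\notin P:\,o(v)=i}\chi(x_v)\Big].$$
This function is convex, 1-Lipschitz, and depends only on the variables in $S_i$. Put $\bar a=\sum_i\alpha_i\sum_j a_{ij}$.

The next two lemmas are proved in Appendix 7.3.

**Lemma 6** (From optimization to estimation). *Under the assumption on $\mathcal K$ in Theorem 2, if $x$ is $\epsilon$-optimal, then $\widehat a=-x_{[d]\setminus P}/\eta$ satisfies $\|\widehat a-\bar a\|_2\le2m\sqrt{8m\epsilon}$.*

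**Lemma 7** (Remaining uncertainty). *For every deterministic algorithm making $T\le D/2$ queries, every estimate $\widehat a$ based on the answers, and every $\rho>0$,*
$$\Pr\big(\|\widehat a-\bar a\|_2\le\rho\big)\le0.1+80m^4\rho .$$

*Proof of Theorem 2.* Fix the random seed of an algorithm making at most $W/8\le D/2$ queries. By Lemmas 6 and 7, its success probability on the random instance is at most
$$0.1+160\sqrt8\,m^{11/2}\sqrt\epsilon<0.56 .$$
Averaging over the seed shows that the success probability is below $2/3$ on some instance. ∎

### 5.4 Submodular analysis

For $x\in[0,1]^d$, let $A_\tau=\{v:x_v\ge\tau\}$. In this section, $f_i$ denotes the Lovász extension
$$f_i(x)=\int_0^1h_i(A_\tau\cap S_i)\,d\tau .$$
Write $b(A)=\sum_{v\in A}b_v$. Call $b\in[-2,2]^{S_i}$ a *minorant* of $h_i$ if $b(A)\le h_i(A)$ for all $A\subseteq S_i$. The greedy algorithm uses $k_i$ evaluations to find a minorant $g$ with $g^\top x=f_i(x)$ [Edmonds, 1970; Lovász, 1983].

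To avoid evaluating $f_i(x)$ in every round, we average the prediction with a minorant stored from earlier work. A few random level sets then suffice to test it.

**Lemma 8** (Sampled test). *Let $b$ be a minorant of $h_i$, let $\lambda\in\mathbb R^{S_i}$, and suppose that $f_i(x)<\frac12(\lambda+b)^\top x$. Put*
$$w(\tau)=\max\{0,(\lambda-b)(A_\tau\cap S_i)\}.$$
*Then $\int_0^1w>0$. If $\tau$ is drawn with density proportional to $w$, then $h_i(A_\tau\cap S_i)<\lambda(A_\tau\cap S_i)$ with probability greater than $1/2$.*

*Proof.* Let $G$ be the set of $\tau$ for which this last inequality fails. The function $(h_i-b)(A_\tau\cap S_i)$ is nonnegative everywhere and is at least $w(\tau)$ on $G$. Therefore
$$0\le\int_Gw\le f_i(x)-b^\top x<\tfrac12(\lambda-b)^\top x\le\tfrac12\int_0^1w .\qquad∎$$

With this test, one run of the game halves the duality gap. Appendix 7.4 gives the details. Corollary 1 and the lower bound of Theorem 3 are proved in Appendix 7.5.

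## 6 Conclusion

For every sparsity pattern, we determined the number of function values needed to minimize a convex finite sum to high accuracy, up to one logarithmic factor. The algorithm makes incompatible predictions, refutes one with a single value, and measures a gradient only when that value requires it.

The logarithmic gap remains open, as does the rate for each fixed sparse pattern at moderate accuracy. For submodular terms, we have not shown that the contribution $\sum_v\kappa_v$ is necessary. Even for $n=1$, this would require a nearly quadratic lower bound for submodular minimization.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $\rho=\xi/(4k)$ and $h=\rho\xi\delta/(16k)$. Draw $y$ uniformly from $x+[-\rho,\rho]^k$, and set
$$g_v=\frac{\widetilde f(y+he_v)-\widetilde f(y)}h .$$
Almost surely, $f$ is differentiable at all these points. By convexity,
$$0\le\frac{f(y+he_v)-f(y)}h-\partial_vf(y)\le\partial_vf(y+he_v)-\partial_vf(y).$$
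Integrating over $y_v$ and using the Lipschitz bound shows that the right side has expectation at most $h/\rho$. If the answers have error at most $\zeta=\xi^3\delta^2/(2048k^3)$, then
$$\mathbb E\|g-\nabla f(y)\|_1\le\frac{kh}\rho+\frac{2k\zeta}h=\frac{\xi\delta}8 .$$
By Markov's inequality, $\|g-\nabla f(y)\|_1\le\xi/8$ with probability at least $1-\delta$. On that event, for $u\in[-2,2]^k$,
$$\begin{aligned}
f(u)&\ge f(y)+\nabla f(y)^\top(u-y)\\
&\ge f(x)+\nabla f(y)^\top(u-x)-2k\rho\\
&\ge f(x)+g^\top(u-x)-\xi .\qquad∎
\end{aligned}$$

### 7.2 Proof of Lemma 3

**The potential.** For each block, let $P_b$ be the intersection of $[-R,R]^{J_b}$ with the cuts assigned to that block. Maintain vectors $\theta_b\in\mathbb R^{J_b}$, initially zero, such that $\sum_bc_b\theta_b=0$. Define
$$\Phi=\sum_bc_b\log\int_{P_b}e^{\theta_b^\top u}\,du .$$
Initially $\Phi=\Gamma\log(2R)$.

If a cube of side $r$ and center $w$ survives, then each $P_b$ contains its projection. Jensen's inequality gives
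$$\Phi\ge\sum_bc_b\big(\theta_b^\top w+|J_b|\log r\big)=\Gamma\log r. \tag{3}$$

**One step.** Let $\mu_b$ and $\Sigma_b$ be the mean and covariance of the density proportional to $e^{\theta_b^\top u}$ on $P_b$. Take estimates satisfying
$$\tfrac12\Sigma_b\preceq\widehat\Sigma_b\preceq2\Sigma_b,\qquad \sum_bc_b\|\widehat\mu_b-\mu_b\|^2_{\widehat\Sigma_b^{-1}}\le40^{-2}. \tag{4}$$
The deterministic strategy uses the exact moments. Let $z\in\mathbb R^N$ minimize
$$\sum_bc_b\|z_{J_b}-\widehat\mu_b\|^2_{\widehat\Sigma_b^{-1}},$$
and call the minimum $\rho^2$.

*Case $\rho\le1/20$.* Propose $z$. For every block,
$$\|z_{J_b}-\mu_b\|_{\Sigma_b^{-1}}\le\sqrt2\,(1/20+1/40)<0.11 .$$
By Lemma 2, a cut in block $b$ removes at least a fraction $1/e-0.11>1/4$ of its mass. Thus $\Phi$ decreases by at least $c_b\log(4/3)$. Charge this step $c_b$.

*Case $\rho>1/20$.* Make no proposal, and set $v_b=\widehat\Sigma_b^{-1}(z_{J_b}-\widehat\mu_b)/\rho$. The least-squares optimality condition gives $\sum_bc_bv_b=0$. Also $\sum_bc_b\|v_b\|_{\widehat\Sigma_b}^2=1$. By (4) and the Cauchy–Schwarz inequality,
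$$\sum_bc_bv_b^\top\mu_b=\sum_bc_bv_b^\top(\widehat\mu_b-z_{J_b})+\sum_bc_bv_b^\top(\mu_b-\widehat\mu_b)\le-\rho+\frac1{40}\le-\frac1{40}.$$
Replace each $\theta_b$ by $\theta_b+\alpha v_b$, where $\alpha$ is a small absolute constant. This preserves $\sum_bc_b\theta_b=0$. Since $c_b\ge1$ and $\sum_bc_b\|v_b\|_{\Sigma_b}^2\le2$, Lemma 2 bounds the change in $\Phi$ by
$$-\alpha/40+2C\alpha^2\le-\alpha/80 .$$
Charge this step 1.

**Stopping.** For an absolute constant $\gamma>0$, every step decreases $\Phi$ by at least $\gamma$ times its charge. Stop when the total charge first exceeds $\gamma^{-1}\Gamma\log(2R/r)$. Then (3) fails, so no cube of side $r$ survives. The last charge is at most $\Gamma$, which gives the payment bound.

**Running time.** Each step changes the distribution of a block by a density ratio with bounded second moment. By the Cauchy–Schwarz inequality and the density bound in Lemma 2, no directional variance falls by more than a constant factor in one step. Hence the logarithms of the aspect ratios of the $P_b$, and of $1+R\|\theta_b\|_2$, remain polynomially bounded.

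The distributions can therefore be sampled in polynomial time. Their exponential tails imply that polynomially many samples give (4) at all steps with probability at least $1-\delta$. The stopping rule enforces the payment bound even if an estimate fails. ∎

### 7.3 Proofs for the lower bound

*Proof of Lemma 6.* Write $y=x_{[d]\setminus P}$. A maximum is at least the corresponding average, so for $x\in[-1,1]^d$,
$$4mF(x)\ge\eta\,\bar a^\top y+\tfrac12\|y\|_2^2 .$$
Equality holds if $x_j=\eta(a_{i0}-a_{ij})^\top y$ for every $i$ and $j\in P_i$. These choices are compatible because the sets $P_i$ are disjoint.

The right side is minimized at $y^*=-\eta\bar a$, and $\|y^*\|_1\le1/2$. The corresponding coordinates in $P$ have magnitude at most $1/(4m)$. The resulting point has $\ell_1$ norm at most $3/4$, so it belongs to $\mathcal K$ and is optimal. Consequently,
$$4m\big(F(x)-F(x^*)\big)\ge\tfrac12\|y+\eta\bar a\|_2^2 .$$
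The claim follows from $\eta=1/(2m)$. ∎

*Proof of Lemma 7.* Strengthen the oracle so that, on query $(i,x)$, it reveals the smallest maximizing index $j$ and the number $a_{ij}^\top x$. These determine $f_i(x)$.

We show by induction that, given the answers, the vectors $a_{ij}$ are independent and uniform on convex sets $Q_{ij}$. Volumes are taken in affine hulls, and a point has volume 1. Let $V=\prod_{i,j}\operatorname{vol}(Q_{ij})$. Initially $V=1$, and the dimensions sum to $D$.

Fix a query $(i,x)$ and a possible winner $j$. There are two cases.

- If $a\mapsto a^\top x$ is nonconstant on $Q_{ij}$, parametrize its values by distance along its gradient within the affine hull. The parameter lies in an interval of length at most $\sqrt m$, which we equip with Lebesgue measure. The answer slices $Q_{ij}$ and lowers its dimension by one.
- If this form is constant on $Q_{ij}$, there is only one possible answer with winner $j$. Give it measure 1. It leaves $Q_{ij}$ unchanged.

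In either case, the answer imposes one linear inequality, possibly strict, on each losing vector of term $i$. The consistent set is again a product of convex sets. Let $V'$ be its volume, with only the winner's dimension changed as described.

By Fubini's theorem, the answer has density $V'/V$ with respect to the measure just defined, and the conditional law is uniform on the new product. Answers with $V'=0$ have probability zero. This completes the induction.

The space of answers has total measure at most $(|P_i|+1)\sqrt m\le M$, where $M=2m^2$. Hence $\mathbb E[V/V'\mid\text{past}]\le M$. After $T$ queries, $\mathbb E[1/V]\le M^T$. With probability at least $0.9$, we therefore have
$$V\ge\frac1{10M^T}.$$

The remaining dimensions sum to an integer $D'\ge D-T$, and $D'\ge\max\{T,1\}$. If $\Delta$ is the largest diameter among the sets $Q_{ij}$, then $V\le\Delta^{D'}$. On the event above, it follows that $\Delta\ge1/(10M)$.

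Choose a set $Q_{ij}$ of diameter $\Delta$, and let $e$ be a unit vector along a diameter of its closure. Let $p\le m$ be its dimension. The two cones joining any section orthogonal to $e$ to the endpoints of this diameter show that
$$\operatorname{vol}(Q_{ij})\ge\frac\Delta p\operatorname{vol}(\text{section}).$$
Thus $e^\top a_{ij}$ has conditional density at most $m/\Delta$.

The other hidden vectors are conditionally independent of $a_{ij}$, and $\alpha_i\ge1/(2m)$. So $e^\top\bar a$ has conditional density at most $2m^2/\Delta\le40m^4$. It lies within $\rho$ of $e^\top\widehat a$ with conditional probability at most $80m^4\rho$. ∎

### 7.4 Proof of the upper bound in Theorem 3

Set $r=\epsilon/(90m)$. For $\lambda=(\lambda_i)_i$, define the concave function
$$\Psi(\lambda)=\min_{x\in[0,1]^d}\sum_i\lambda_i^\top x .$$

**Bounds on the optimum.** We maintain minorants $b=(b_i)_i$, initialized by the greedy algorithm with $m$ evaluations. Then $L=\Psi(b)\le\min H$.

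Call $\lambda_i\in[-2,2]^{S_i}$ admissible if $\lambda_i(A)\le h_i(A)$ for every set $A$ evaluated so far for term $i$. Let $\overline f_i(x)$ be the maximum of $\lambda_i^\top x$ over admissible vectors. Greedy vectors are admissible, so $\overline f_i\ge f_i$. By the minimax theorem,
$$U:=\min_{[0,1]^d}\sum_i\overline f_i=\max_{\lambda\text{ admissible}}\Psi(\lambda).$$
The value $U$ never increases, and initially $U-L\le2m$.

**One phase.** Run Lemma 3 on $(x,t,\lambda)$, with $R$ and the blocks as in Section 4.3. Use the convex set
$$\mathcal Z=\Big\{(x,t,\lambda):x\in[0,1]^d,\quad \sum_it_i\le\tfrac12\big(\Psi(\lambda)+L\big)\Big\}.$$
Proposals outside $\mathcal Z$ are cut as before. For a proposal in $\mathcal Z$, some $i$ satisfies $t_i\le\frac12(\lambda_i+b_i)^\top x$. Evaluate $q$ independent level sets drawn as in Lemma 8, skipping this step if $\int w=0$.

- If a sampled set $A$ has $h_i(A)<\lambda_i(A)$, return the cut $\lambda_i'(A)\le\lambda_i(A)$ in the full block. Such a set is nonempty.
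- Otherwise compute the greedy vector $g$ at $x$, and return the cut $t_i'-t_i\ge g^\top(x'-x)$ in the class block of $i$.

By Lemma 8, the probability of taking the second branch when $g^\top x<t_i$ is at most $2^{-q}$ per round. Assume that this never happens and that Lemma 3 succeeds.

At the end of the phase, let $\underline f_i$ be the maximum of the linear forms given by $b_i$ and the greedy vectors computed for term $i$. Let $x^\circ$ minimize $\sum_i\underline f_i$ on $[0,1]^d$, with value $L'$. By the minimax theorem, $L'=\Psi(b')$, where each $b_i'$ is a convex combination of these minorants. We use $b'$ in the next phase. Let $U'=\Psi(\lambda^*)$ be the new upper value, with $\lambda^*$ admissible.

**Progress.** Let $x'$ range over a cube of side $r$ in $[0,1]^d$ containing $x^\circ$, and let
$$t_i'\in\underline f_i(x^\circ)+2k_ir+[0,r],\qquad \lambda_i'\in\lambda_i^*-[0,r]^{S_i}.$$
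These ranges define a cube in $[-R,R]^N$. It satisfies the cuts of the first kind because $\lambda_i'(A)\le h_i(A)$. It satisfies those of the second kind because
$$t_i'\ge\underline f_i(x')\ge g^\top x'\ge t_i+g^\top(x'-x).$$

The cube does not survive, so it is not contained in $\mathcal Z$. Throughout it, $\sum_it_i'\le L'+3mr$ and $\Psi(\lambda')\ge U'-mr$. Therefore $L'+3mr>\frac12(U'-mr+L)$. Using $U'\le U$, we obtain
$$U'-L'\le\tfrac12(U-L)+4mr .$$

**Output and cost.** After $\lceil\log_2(2/r)\rceil$ phases, $U-L\le9mr=\epsilon/10$. Take a minimizer of $\sum_i\overline f_i$ and return its level set $A$ at a uniformly random threshold. Then $\mathbb E H(A)\le U\le\min H+\epsilon/10$. By Markov's inequality, $A$ is $\epsilon$-optimal with probability at least $0.9$.

Let $\Lambda=\log(2m/\epsilon)$. There are $O(\Lambda)$ phases, each with payment $O(W\Lambda)$. Taking $q=\lceil C\Lambda\rceil$, and a small enough failure probability in Lemma 3, makes all other failure probabilities sum to at most $0.2$. Each unit of payment accounts for at most $q+1$ evaluations. The total is $O(W\Lambda^3)$. ∎

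### 7.5 Bounds from linear terms

Suppose that term $i$ is a known multiple of $a_i^\top x$, where the $a_i$ are independent standard Gaussian vectors in $\mathbb R^{S_i}$. Put $a=\sum_ia_i$.

Given the random seed and $T$ adaptive answers, the $a_i$ remain independent Gaussians. The covariance of $a_i$ is the projection orthogonal to the points queried for term $i$. Thus the conditional covariance of $a$ has trace at least $m-T$. By the law of total variance, its conditional mean $\nu$ satisfies
$$\mathbb E\|\nu\|_2^2\le T. \tag{5}$$

*Proof of Corollary 1.* The upper bound follows from Theorem 1 and the $O(d/\epsilon^2)$ bound of Shamir [2017]. Taking all terms equal, (2) gives the lower bound $\widetilde\Omega(d\min\{\epsilon^{-2},d\})$. It remains to prove the lower bound $\widetilde\Omega(d\min\{\epsilon^{-2},n\})$.

For $p\le n$, take $p$ terms $a_i^\top x/G$ with $G=C\sqrt{d\log(2p)}$. Repeat each $\lfloor n/p\rfloor$ times and set the remaining terms to zero. All terms are 1-Lipschitz with probability at least $0.95$.

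Let $a=\sum_{i\le p}a_i$. Its conditional covariance is at most $pI$. By (5), every output in the unit ball satisfies $\mathbb E(a^\top\widehat x)^2\le T+p$.

Suppose that $d\ge200$ and $T\le pd/200$. Then $|a^\top\widehat x|\le\sqrt{pd}/3$ with probability at least $0.91$. Also $\|a\|_2\ge2\sqrt{pd}/3$ with probability at least $0.95$. Hence, with probability at least $0.8$, the instance is valid and the error for $F/n$ is at least
$$\frac{\sqrt{pd}}{6pG}=\frac c{\sqrt{p\log(2p)}} .$$
Take the largest $p\le n$ for which this exceeds $\epsilon$. ∎

*Proof of the lower bound in Theorem 3.* Take $h_i(A)=a_i(A)/(100m)$. By Markov's inequality, all values lie in $[-1,1]$ with probability at least $0.99$.

Let $n_v$ be the number of sets containing $v$, so that $\sum_vn_v=m$. By (5), some fixed $v$ satisfies $\mathbb E\nu_v^2\le n_vT/m$. The conditional law of $a_v/\sqrt{n_v}$ is Gaussian. Both its squared mean and its variance deficit from 1 are nonnegative and have expectation at most $T/m$.

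A standard Gaussian exceeds $0.1$ with probability greater than $0.46$. So if $T\le cm$ for a sufficiently small $c$, then with probability at least $0.4$ the algorithm either includes $v$ when $a_v>0.1$ or excludes it when $a_v<-0.1$. Either mistake costs at least $1/(1000m)$. The algorithm therefore fails with probability greater than $1/3$ on some valid instance. ∎
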